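# The modified barrier method for convex programming without a constraint qualification: convergence and sharp rates

Claude

*Autonomous unpublished manuscript*

We study the logarithmic modified barrier method, with any fixed barrier parameter, on a feasible convex program, assuming only that its subproblems have solutions. The plain average of the first $s$ primal iterates violates the constraints by $O(\ln s/s)$, and its objective value converges to the dual optimal value. Without averaging, the objective values are governed by $\omega(\epsilon)$, the drop in the optimal value when the constraints are relaxed by $\epsilon$. They converge to the optimum if $\omega(\epsilon)=O(\sqrt{\epsilon/\ln(1/\epsilon)})$, and no weaker concave bound on $\omega$ suffices in the class of possibly nondifferentiable convex programs. If a Lagrange multiplier exists, their error is $o(s^{-1/2})$. This rate cannot be improved even for a differentiable objective with linear constraints, a Slater point, and a bounded solution set.

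## Introduction

The modified barrier method of Polyak [1] solves a constrained problem through a sequence of unconstrained ones. Each constraint contributes a shifted logarithmic barrier with its own weight. The barrier parameter stays fixed, and the weights, which estimate the Lagrange multipliers, are updated after each minimization.

Jensen and Polyak [2] proved convergence for degenerate convex programs and any fixed parameter. Their main theorem has four conclusions: the dual values increase to the optimum, the primal values converge to it, certain averages of the primal iterates are asymptotically feasible and optimal, and the gap between primal and dual values tends to zero. It assumes differentiable data and bounded primal and dual level sets. The dual assumption amounts to Slater's condition. The theorem gives no rates, and its averaging windows depend on a limit point of the multipliers.

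Powell [3] proved convergence of the primal iterates for linear programs. For convex programs, the method is an entropy-like proximal method on the dual, and convergence and rates for the dual values follow from the theory of such methods [4, 5]. Polyak and Teboulle [6] proved convergence of the multipliers and optimality of the limit points of the primal averages, assuming Slater's condition and a bounded solution set. These remain the standing assumptions in the survey [7]. Tseng and Bertsekas [8] had used averages for the exponential multiplier method, and ergodic rates for related Bregman methods are known when a saddle point exists [9, 10]. The quadratic augmented Lagrangian method is understood without a constraint qualification [11, 12]. A tight rate was recently found for a different scheme, proximal mirror descent with a logarithmic barrier [13].

We improve the theorem of [2] in three steps. Theorem 1 removes differentiability, Slater's condition, and boundedness, keeping only feasibility and solvability of the subproblems. The four conclusions survive with the dual optimal value as the limit, the second and fourth in the sense of mean absolute error. Theorem 2 gives rates for the unaveraged primal values, and a condition, much weaker than the existence of a multiplier, under which they converge. Theorem 3 shows that these rates and this condition are sharp, including their logarithmic factors. Its examples without multipliers are nondifferentiable. To our knowledge, the primal results without multipliers and the lower bounds are new.

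Dual monotonicity, the Cauchy–Schwarz estimate of the gap, and the use of the arithmetic–geometric mean inequality for feasibility are taken from [2]. Building a worst case by interpolating prescribed iterates is a standard idea in performance estimation [14].

## Convergence without a constraint qualification

Consider the program

$$\min f_0(x)\quad\text{subject to}\quad f_i(x)\ge 0,\qquad i=1,\dots,m, \tag{1}$$

where $f_0$ is convex, $f_1,\dots,f_m$ are concave, and all are real-valued on $\mathbb R^n$. Let $f^*$ be its optimal value and $X^*$ its solution set. Write $f=(f_1,\dots,f_m)$, and $|u|=\sum_i u_i$ for $u\ge0$. The Lagrangian, the dual function, and the dual optimal value are

$$L(x,u)=f_0(x)-\langle u,f(x)\rangle,\qquad \psi(u)=\inf_x L(x,u),\qquad \psi^*=\sup_{u\ge0}\psi(u)\le f^*.$$

A Lagrange multiplier is a vector $v\ge0$ with $\psi(v)=f^*$. For fixed $k>0$, the modified barrier function is

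$$F(x,u;k)=f_0(x)-\frac1k\sum_{i=1}^m u_i\ln[kf_i(x)+1],$$

with the value $+\infty$ if some $f_i(x)\le-1/k$.

**Algorithm 1**

1. Initialization: choose any $u^0>0$ and set $s=1$.
2. Primal update: choose $x^s\in\operatorname{argmin}_x F(x,u^{s-1};k)$.
3. Dual update: set $u_i^s=u_i^{s-1}/[kf_i(x^s)+1]$ for each $i$.
4. Iteration: increase $s$ by one and return to step 2.

Our only standing assumption is the following.

**Assumption A** Program (1) is feasible, and the minimum in step 2 is attained for every $s$.

This holds whenever $X^*$ is nonempty and bounded. Indeed, $F(\cdot,u;k)$ is closed and convex, so an unbounded level set would contain a ray. On that ray each constraint function is bounded below, hence nondecreasing. Also $f_0$ grows at most logarithmically, hence is nonincreasing. The direction of the ray would then be a recession direction of $X^*$ [15, Section 8].

We use the notation

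$$y^s=f(x^s),\quad \psi_s=\psi(u^s),\quad \gamma_s=\langle u^s,y^s\rangle,\quad E_s=\sum_i u_i^s(y_i^s)^2,\quad \bar x^s=\frac1s\sum_{t=1}^s x^t .$$

The number $\gamma_s$ is the value gap of [2].

As an example, minimize $x$ subject to $-x^2\ge0$. There is no Slater point and no multiplier. The iterates satisfy $x^s=-1/(2u^s)$ and $u^s-u^{s-1}=k/(4u^s)$. Thus $u^s\sim\sqrt{ks/2}$ diverges, but $x^s$ tends to the solution.

**Theorem 1** *Under Assumption A, for every $k>0$ and $u^0>0$, the value $\psi^*$ is finite and the following properties hold.*

1. *The values $\psi_s$, $s\ge1$, are nondecreasing and converge to $\psi^*$, and $|u^s|=o(s)$.*
2. *We have $\liminf_s f_0(x^s)=\psi^*$ and $\frac1s\sum_{t=1}^s|f_0(x^t)-\psi^*|\to0$.*
3. *We have $f_0(\bar x^s)\to\psi^*$, and for all large $s$,*
$$f_0(\bar x^s)\le\psi^*+\frac{|u^0|}{ks},\qquad f_i(\bar x^s)\ge-\frac{\ln s}{ks},\quad i=1,\dots,m.$$
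*If $X^*$ is nonempty and bounded, then $\psi^*=f^*$ and $\operatorname{dist}(\bar x^s,X^*)\to0$.*
4. *The value gap satisfies $\frac1s\sum_{t=1}^s|\gamma_t|\to0$.*

The proof rests on four propositions. The first is proved in [2] for differentiable data.

**Proposition 1 [dual feasibility and monotonicity]** *For $s\ge1$, the point $x^s$ minimizes $L(\cdot,u^s)$, so $f_0(x^s)=\psi_s+\gamma_s$. For $s\ge2$,*

$$\psi_s-\psi_{s-1}\ge kE_s. \tag{2}$$

*In particular, $\psi^*$ is finite and $E_s\to0$.*

*Proof* By the chain rule and step 3, $F(\cdot,u^{s-1};k)$ and $L(\cdot,u^s)$ have the same directional derivatives at $x^s$. These are nonnegative, and $L(\cdot,u^s)$ is convex, which proves the first claim. Step 3 can be written

$$u_i^{s-1}-u_i^s=ku_i^sy_i^s. \tag{3}$$

Hence $\psi_{s-1}\le L(x^s,u^{s-1})=\psi_s-kE_s$. Finally, $-\infty<\psi_1\le\psi_s\le\psi^*\le f^*<\infty$. ∎

**Proposition 2 [averages]** *Let $\epsilon_s=\frac1{ks}\max_i\ln^+(u_i^s/u_i^0)$, where $\ln^+=\max(\ln,0)$. Then $f_i(\bar x^s)\ge-\epsilon_s$ for $i=1,\dots,m$, and*

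$$f_0(\bar x^s)\le\frac1s\sum_{t=1}^s f_0(x^t)=\frac1s\sum_{t=1}^s\psi_t+\frac{|u^0|-|u^s|}{ks}. \tag{4}$$

*Proof* By concavity and step 3,

$$f_i(\bar x^s)\ge\frac1s\sum_{t=1}^s y_i^t\ge\frac1{ks}\sum_{t=1}^s\ln(1+ky_i^t)=-\frac1{ks}\ln\frac{u_i^s}{u_i^0}.$$

By (3), $k\gamma_t=|u^{t-1}|-|u^t|$. Summing $f_0(x^t)=\psi_t+\gamma_t$ and using convexity gives (4). ∎

**Proposition 3 [convergence in value]** *Both $\psi_s$ and $f_0(\bar x^s)$ converge to $\psi^*$.*

*Proof* Since $y_i^t>-1/k$,

$$f_0(x^t)\ge\psi_1+\langle u^1,y^t\rangle\ge\psi_1-|u^1|/k.$$

The equality in (4) now gives $|u^s|=O(s)$, so $\epsilon_s\to0$. For any $v\ge0$, Proposition 2 yields

$$\psi(v)-|v|\epsilon_s\le f_0(\bar x^s)\le\psi_s+\frac{|u^0|}{ks}.$$

Let $s\to\infty$ and take the supremum over $v$. ∎

The unaveraged iterates need a different argument, because they need not become feasible.

**Proposition 4 [lower limit]** *We have $\liminf_s f_0(x^s)\ge\psi^*$.*

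*Proof* Suppose that $f_0(x^s)\le\beta$ along a subsequence. The violations $\max(-y_i^s,0)$ lie in $[0,1/k]$, so we may assume that they converge to numbers $p_i\ge0$. Passing to the limit in $\psi(v)\le\beta+\sum_i v_i\max(-y_i^s,0)$ gives

$$\psi(v)\le\beta+\langle v,p\rangle\qquad\text{for every }v\ge0 .$$

Now take $v=u^s$ along the same subsequence. If $p_i>0$, then $u_i^s\le E_s/(y_i^s)^2\to0$. Thus $\langle u^s,p\rangle\to0$, and Proposition 3 gives $\psi^*\le\beta$. ∎

*Proof of Theorem 1* By (4) and Proposition 3,

$$\frac1s\sum_{t=1}^s[f_0(x^t)-\psi^*]+\frac{|u^s|}{ks}\to0 .$$

The negative parts of the summands tend to zero by Proposition 4. Therefore the mean of their positive parts tends to zero, and so does $|u^s|/s$. Together with Propositions 1, 3, and 4, this proves properties 1, 2, and 4.

Since $|u^s|=o(s)$, we have $\epsilon_s\le\ln s/(ks)$ for large $s$. Proposition 2 then gives the bounds in property 3. If $X^*$ is nonempty and bounded, so is the set $\{x: f_0(x)\le f^*+1,\ f_i(x)\ge-1,\ i=1,\dots,m\}$, which has the same recession directions. Hence $\bar x^s$ is bounded. Its cluster points are feasible and have value $\psi^*\le f^*$, so they are optimal. ∎

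## Rates for the unaveraged primal values

Define

$$\omega(\epsilon)=f^*-\inf\{f_0(x): f_i(x)\ge-\epsilon,\ i=1,\dots,m\},\qquad\epsilon\ge0 .$$

This function is nonnegative, nondecreasing, and concave. For every $v\ge0$,

$$\omega(\epsilon)\le f^*-\psi(v)+|v|\epsilon .$$

Thus $\omega$ is finite under Assumption A, and $\omega(\epsilon)\le|v|\epsilon$ if $v$ is a Lagrange multiplier. In the example above, $\omega(\epsilon)=\sqrt\epsilon$. Order estimates for $\omega$ refer to $\epsilon\downarrow0$. Put

$$\Omega_s=\omega\Big(\frac{\ln s}{ks}\Big)+\frac{|u^0|}{ks}.$$

**Theorem 2** *Under Assumption A, the following properties hold.*

1. *For all large $s$, both $f^*-\psi_s$ and $|f_0(\bar x^s)-f^*|$ are at most $\Omega_s$, and both $|f_0(x^s)-f^*|$ and $|\gamma_s|$ are at most $\sqrt s\,\Omega_s$.*
2. *If a Lagrange multiplier exists, in particular under Slater's condition, then $f_0(x^s)-f^*$ and $\gamma_s$ are $o(s^{-1/2})$.*
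3. *If $\omega(\epsilon)=O(\epsilon^\theta)$ with $0<\theta<1$, then $f_0(x^s)-f^*$ and $\gamma_s$ are $O(s^{1/2-\theta}\ln^\theta s)$, and their positive parts are $o(s^{1/2-\theta}\ln^\theta s)$.*
4. *If $\omega(\epsilon)=O(\sqrt{\epsilon/\ln(1/\epsilon)})$, then $f_0(x^s)\to f^*$ and $\gamma_s\to0$.*

We need two further propositions. Write $\Delta_s=f^*-\psi_s$.

**Proposition 5 [multiplier growth]** *For every $s\ge1$,*

$$|u^s|+k\sum_{t=1}^s\Delta_t\le|u^0|+ks\,\omega(\epsilon_s). \tag{5}$$

*Proof* Proposition 2 gives $f_0(\bar x^s)\ge f^*-\omega(\epsilon_s)$. Substitute this in (4). ∎

**Proposition 6 [complementarity]** *We always have $|\gamma_s|\le\sqrt{|u^s|E_s}$. Along any subsequence on which $|u^s|\to\infty$, we have $\max(\gamma_s,0)=o(\sqrt{|u^s|E_s})$.*

*Proof* The first claim is the Cauchy–Schwarz inequality. For the second, it suffices to consider a subsequence on which $w^s=u^s/|u^s|$ converges to some $w$. For fixed $x$, divide $\psi_1\le f_0(x)-\langle u^s,f(x)\rangle$ by $|u^s|$ and pass to the limit. This shows that $\langle w,f(x)\rangle\le0$ for every $x$, and in particular $\langle w,y^s\rangle\le0$. Therefore

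$$\gamma_s\le|u^s|\langle w^s-w,y^s\rangle\le\sqrt{|u^s|E_s}\,\Big[\sum_i\frac{(w_i^s-w_i)^2}{w_i^s}\Big]^{1/2}.$$

A term of the last sum with $w_i>0$ tends to zero. A term with $w_i=0$ equals $w_i^s$ and also tends to zero. ∎

*Proof of Theorem 2* For large $s$, the right side of (5) is at most $ks\Omega_s$. Since $\Delta_t$ is nonincreasing, $\Delta_s\le\Omega_s$. The bound for $f_0(\bar x^s)$ follows from property 3 of Theorem 1 and the definition of $\omega$. By (2), $kE_s\le\Delta_{s-1}$, so (5) also gives

$$|u^s|+k^2(s-1)E_s\le ks\,\Omega_s. \tag{6}$$

Consequently

$$|\gamma_s|\le\sqrt{|u^s|E_s}\le\frac{s\,\Omega_s}{2\sqrt{s-1}}.$$

Property 1 follows from $f_0(x^s)-f^*=\gamma_s-\Delta_s$.

If $v$ is a multiplier, the right side of (5) is at most $|u^0|+|v|\ln^+(|u^s|/\min_i u_i^0)$. Hence $u^s$ is bounded and $\sum_t\Delta_t<\infty$. Monotonicity gives $\Delta_s=o(1/s)$. Thus $E_s=o(1/s)$, and property 2 follows.

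Now suppose that $s\Omega_s=O(R_s)$ with $R_s\to\infty$. By (6), $|u^s|=O(R_s)$ and $E_s=O(R_s/s)$. On a subsequence with $u^s$ bounded, $|\gamma_s|=O(\sqrt{R_s/s})$. On a subsequence with $|u^s|\to\infty$, Proposition 6 applies. In both cases, and hence for the whole sequence,

$$\max(\gamma_s,0)=o(R_s/\sqrt s).$$

Since $f_0(x^s)-f^*\le\gamma_s$, the choice $R_s=s^{1-\theta}\ln^\theta s$ together with property 1 proves property 3.

Under the hypothesis of property 4 we may take $R_s=\sqrt s$. Then $\limsup_s f_0(x^s)\le f^*$. Also $\Delta_s\le\Omega_s\to0$, so $\psi^*=f^*$. Proposition 4 supplies the matching lower limit. ∎

## Programs that attain the rates

Call $\bar\omega:[0,\infty)\to[0,\infty)$ a *modulus* if it is continuous, concave, and nondecreasing, with $\bar\omega(0)=0$.

**Theorem 3** *Let $k>0$, and let $\eta_s>0$ tend to zero. For each statement below there is a convex program, with four constraints and a nonempty bounded solution set, on which Algorithm 1 started at $u^0=(1,1,1,1)$ behaves as stated.*

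1. *The objective is continuously differentiable, the constraints are linear and satisfy Slater's condition, and $f_0(x^s)-f^*\ge\eta_ss^{-1/2}$ for infinitely many $s$.*
2. *For a given $\theta\in(0,1)$, we have $\omega(\epsilon)=O(\epsilon^\theta)$, and $f_0(x^s)-f^*\ge\eta_ss^{1/2-\theta}\ln^\theta s$ for infinitely many $s$.*
3. *For a given modulus $\bar\omega$ that is not $O(\sqrt{\epsilon/\ln(1/\epsilon)})$, we have $\omega=O(\bar\omega)$ and $\limsup_s f_0(x^s)=+\infty$.*

*In statements 2 and 3 the functions are Lipschitz continuous, but are not required to be differentiable.*

The same lower bounds hold for $\gamma_s$, since $\gamma_s\ge f_0(x^s)-f^*$. Theorems 2 and 3 together give an exact criterion.

**Corollary 1** *Let $\bar\omega$ be a modulus. The values $f_0(x^s)$ converge to $f^*$ for every program (1) and starting vector satisfying Assumption A and $\omega=O(\bar\omega)$ if and only if $\bar\omega(\epsilon)=O(\sqrt{\epsilon/\ln(1/\epsilon)})$. In particular, the bound $\omega(\epsilon)=O(\epsilon^\theta)$ suffices exactly when $\theta>1/2$.*

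Dividing all the functions by $k$ converts a run with parameter 1 into a run with parameter $k$ and the same multipliers. We may therefore take $k=1$.

We prescribe the multipliers first and fit a program to them afterwards. Given positive vectors $u^t$, define

$$y_i^t=\frac{u_i^{t-1}}{u_i^t}-1,\qquad d^t=u^t-u^{t-1},\qquad E_t=\sum_iu_i^t(y_i^t)^2=-\langle y^t,d^t\rangle .$$

**Lemma 1** *Suppose that for each $t\ge1$ some $z^t$ minimizes $L(\cdot,u^t)$ and satisfies $f(z^t)=y^t$. Then every run of Algorithm 1 from $u^0$ generates these multipliers, and $f_0(x^t)=f_0(z^t)$.*

*Proof* Concavity of the logarithm gives

$$F(x,u^{t-1};1)-F(z^t,u^{t-1};1)\ge L(x,u^t)-L(z^t,u^t)\ge0,$$

and the first inequality is strict unless $f(x)=y^t$. The claim follows by induction. ∎

The four multipliers have separate roles. The *clock* $u_1$ increases steadily and makes the dual strictly concave along the run. The *trigger* $u_3$ becomes exponentially small and then doubles repeatedly. When it is large again, it yields a sudden dual gain, which permits a jump in the *target* $u_2$. This jump creates the large value gap. The *witness* $u_4$ controls $\omega$.

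The sequence is built in stages, starting from $u^0=(1,1,1,1)$. Stage $j\ge1$ begins at time $T$ and has $6N$ steps, where step $\tau$ produces $u^{T+\tau}$. It uses parameters $D$ and $e$ chosen by one of two rules.

- **Rule I.** Set $D=4^{-j}/N$ and $e=0$.
- **Rule II.** We are given a modulus $\bar\omega$, a number $\vartheta\in(0,1)$, and an infinite set of integers $N$ for which $\bar\omega(\ln N/N)\ge N^{-\vartheta}$. Take $N$ in this set. With $\alpha=(1-\vartheta)/13$, set $D=\bar\omega(\ln N/N)$ and $e=\alpha\ln N/N$.

Put

$$b=\sqrt{D/N},\qquad W=\sqrt{u_1^T}+6Nb,\qquad\kappa=\frac{b^3}{6W},\qquad M=N+3 .$$

Let $\mu=|y_1^T|/16$, except that $\mu=1$ in the first stage. The stage is defined as follows.

- **Clock.** At every step, $\sqrt{u_1}$ increases by $b$.
- **Trigger.** The value $u_3$ is halved at steps $1,\dots,h$ and doubled at steps $h+1,\dots,3N-1$. At step $3N$, called the *kick*, it is multiplied by $4/3$ and reaches a value $P$. At the *slow* steps $3N+\ell$, $1\le\ell\le N$, it equals $P(1-\ell^2/M^2)^2$. It is halved at the remaining steps. The integer $h$ is chosen so that $\sigma=P/N^2$ lies in $(\kappa/160,\kappa/40]$.
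- **Target.** At the *growth* steps $1,\dots,N$, $\sqrt{u_2}$ increases by $\mu b$. At the kick, $u_2$ is divided by $1+a$, where $a^2=P/(16u_2^{T+N})$. Otherwise $u_2$ is constant.
- **Witness.** At every step, $u_4$ is divided by $1-e$.

We choose $N$ after the earlier stages are fixed. Write $\asymp$ for equality up to positive factors that may depend on $j$ and on those stages, but not on $N$. Under either rule, $D\to0$ and $DN$ is bounded away from zero as $N\to\infty$. Hence

$$W\asymp\sqrt{DN},\qquad bW\asymp P\asymp D,\qquad u_2^{T+N}\asymp u_2^{T+N}-u_2^T\asymp DN,$$

$$a\asymp N^{-1/2},\qquad |d_2^{T+3N}|\asymp D\sqrt N. \tag{7}$$

Also $|y_2^{T+1}|=O(b)=o(a)$. Since $P=\frac43u_3^T2^{3N-1-2h}$, the required $h$ is $3N/2+O(\ln N)$. Under Rule II, $e(1-e)^{-6N}\le eN^{12\alpha}=o(D)$ for large $N$. We can therefore take $N$ so large that all of the following hold, omitting comparisons with earlier stages when $j=1$.

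- **(a)** $N\ge\max(T,7)$, $N\le h<2N$, $b\le\frac12$, $e\le\frac12$, and $bW\le1/j$.
- **(b)** $D$ is at most half its previous value, $e$ and $a$ are at most their previous values, and $|y_1^{T+1}|\le|y_1^T|/2$.
- **(c)** $|y_2^{T+1}|\le a\le1$, and $|y_2^{T+1}|$ is at most $|y_2|$ at every earlier growth step. The kick lowers $u_2$ by at most $u_2^{T+N}-u_2^T$.
- **(d)** $eu_4^{T+6N}\le D$. Under Rule II, also $\sqrt{u_1^T}\le Nb$.

We record two sets of estimates. Writing $w_t=\sqrt{u_1^t}$, we have $y_1^t=-(b/w_t)(2-b/w_t)$. Thus $y_1^t$ increases strictly to zero over the whole run, with increments at least $b^2/W^2$ within a stage. After step $N$ we have $d_1^q\ge bW/3$. Consequently, for every $t\ge1$,

$$\tfrac12|y_1^q-y_1^t|\,d_1^q\ge40\sigma\min(|q-t|,N)\qquad\text{if }T+N<q\le T+5N. \tag{8}$$

The value $y_3$ is $1$ at a halving step, $-\frac12$ at a doubling step, and $-\frac14$ at the kick. For $1\le\ell\le N$, the numbers $g_\ell=1-\ell^2/M^2$ satisfy

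$$\frac{g_{\ell-1}}{g_\ell}\le1+\frac1{M-\ell}\le\frac43,\qquad g_{\ell-1}-g_\ell\le\frac2M,\qquad g_\ell\le\frac{2(M-\ell)}M .$$

At the slow step $q=T+3N+\ell$, it follows that

$$0<y_3^q\le\frac7{3(M-\ell)},\qquad|d_3^q|\le10\sigma(M-\ell),\qquad P-u_3^q\le2\sigma\ell^2. \tag{9}$$

In addition, $u_3^{T+4N}\le36\sigma$, and $-\frac12\le y_3\le1$ at all times.

For the clock, target, and witness, *block* $j$ means stage $j$. For the trigger, it runs from the first doubling step of stage $j$ to the step before the first doubling step of stage $j+1$. The total variation of $u_3$ in a block is at most $2P$.

Finally, define the intended dual and primal values

$$\psi_t=-\sum_{q>t}E_q,\qquad v_t=\psi_t+\langle u^t,y^t\rangle=\psi_t-\sum_id_i^t .$$

**Proposition 7 [objective values]** *The series $\sum_qE_q$ converges, and the following hold.*

1. *At the kick $s=T+3N$, we have $v_s\ge v_s+\psi_s\ge c_jD\sqrt N$ for all large $N$. The constant $c_j>0$ and the threshold for $N$ depend neither on $N$ nor on later stages.*
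2. *Along the final steps of the stages, $v_t\to0$ and $y^t\to(0,0,1,0)$.*
3. *Under Rule II, $v_t\ge-100D$ throughout the stage.*

*Proof* In one block, the clock contributes at most $6N\cdot4b^2=24D$ to $\sum E_q$. The target contributes at most $4D+P/16$, the trigger at most $2P$, and the witness at most $D$. Since $P\le D/1440$, the total is at most $30D$. By (b), this block and all later ones contribute at most $60D$.

Throughout the stage we have $d_1^t,d_2^t\le2bW$, $d_3^t\le P$, and $d_4^t\le D$. At the kick, therefore,

$$v_s+\psi_s\ge|d_2^s|-2bW-P-121D,$$

and (7) proves the first claim. The second follows from $bW\le1/j$ and the convergence to zero of $\psi_t$, $D$, $P$, and $e$.

Under Rule II, $bW\le7D$. If $t\le T+h$, the remaining initial halving steps of the stage contribute at most $u_3^t$ to $\sum_{q>t}E_q$. This is offset in $v_t$ by $-d_3^t=u_3^t$. In every case, $v_t\ge-60D-28D-P-D\ge-100D$. ∎

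The next proposition shows that these data are consistent with convexity.

**Proposition 8 [interpolation]** *For $t,r\ge1$, let $S(t,r)=v_t-\langle u^r,y^t\rangle-\psi_r$. Then $S(t,r)\ge0$. For $r>t$, moreover,*

$$S(t,r)\ge\frac12\sum_{q=t+1}^r(y_1^q-y_1^{q-1})\,d_1^q. \tag{10}$$

*Proof* We have $S(t,t)=0$. From $E_q=-\langle y^q,d^q\rangle$,

$$S(t,r)=\sum_{q=t+1}^r\langle y^q-y^t,d^q\rangle\quad(r>t),\qquad S(t,r)=\sum_{q=r+1}^t\langle y^t-y^q,d^q\rangle\quad(r<t).$$

Each summand has four coordinate terms. The clock and witness terms are nonnegative, because these coordinates of both $u$ and $y$ are nondecreasing. Call half of each clock term its *allowance*. We show that the allowances cover any net loss from the target and trigger. The unused halves then give (10).

**The case $r>t$.** Trigger terms before the first block vanish, since $y_3^q=y_3^t=1$ there. We treat each block separately and measure time from the start of its stage. Thus $t\le0$ refers to an earlier stage.

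First consider the target. If $t\le0$, each target term is at least $-2|d_2^q|$. Since $u_2\le u_1$, we have $d_2^q\le\mu d_1^q$ at growth steps. By (c), the total target loss, including the kick if it occurs in the sum, is at most $4\mu\sum d_1^q$, summed over the growth steps up to $r$. By (b), the allowance at each such step is at least $|y_1^T|d_1^q/4=4\mu d_1^q$, which covers this loss.

If $t>0$, the target terms at growth steps are nonnegative. At the kick, $a|d_2|\le P/16$. The loss there is therefore at most $P/8$ by (c), and at most $P/16$ if $t>N$.

It remains to cover this last loss and the trigger terms. We use only allowances after step $N$, bounded by (8). Each trigger term is at least $-\frac32|d_3^q|$. There are four cases.

*(i) $t\le h$.* There is nothing to cover if $r\le h$. Put $I=3N-1-h\in[N,2N]$. If $r=h+\ell$ with $1\le\ell\le I$, the trigger's variation in the block up to $r$ is at most

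$$P2^{\ell-I}\le P\ell^2/I^2\le\sigma\ell^2,$$

where we used $I\ge7$. The allowances total at least $40\sigma\sum_{i=1}^\ell\min(i,N)\ge10\sigma\ell^2$. If $r\ge3N$, the loss is at most $3P+P/8$, and the allowances total at least $10\sigma I^2\ge10P$.

*(ii) $h<t\le3N$.* The trigger terms at doubling steps vanish. If the kick occurs in the sum, its trigger term is $\frac14\cdot\frac P4=P/16$, which covers the target loss. For $r=3N+\ell$ with $\ell\ge1$, the later trigger loss is at most $3\sigma\min(\ell,N)^2$, by (9) and $P=\sigma N^2$. The allowances at the slow steps total at least $20\sigma\min(\ell,N)^2$.

*(iii) $3N<t\le4N$.* Now $y_3^t>0$ and $d_3^q<0$, so each trigger term is at least $-y_3^q|d_3^q|$. By (9), a slow step loses at most $24\sigma$, which its own allowance covers. All subsequent halving steps together lose at most $36\sigma$, which the allowance at step $4N+1$ covers.

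*(iv) $t>4N$.* Any remaining trigger terms of the block vanish, since $y_3^q=y_3^t=1$.

**The case $r<t$.** All target terms are nonnegative. At a growth step $q$ we have $d_2^q>0$ and $y_2^t\ge y_2^q$, by (c). At a kick we have $d_2^q<0$ and $y_2^t\le y_2^q$, by (b). The trigger terms at halving and doubling steps are nonnegative because $-\frac12\le y_3^t\le1$.

Consider a slow step $q=3N+\ell<t$, again in the time of its own stage. Its trigger term is at least $-\max(y_3^t,0)|d_3^q|$. If $t=3N+\ell'\le4N$, then by (9) the loss is at most

$$24\sigma\,\frac{M-\ell}{M-\ell'}\le32\sigma(t-q).$$

If $t>4N$, the loss is at most $10\sigma(M-\ell)\le30\sigma\min(t-q,N)$. In either case the allowance at $q$ covers it.

Finally, the trigger term at a kick is $(y_3^t+\frac14)P/4$. It is negative only if $t$ is a doubling step of a later stage, and then it equals $-P/16$. In that event all $N$ slow steps following the kick occur in the sum, and their trigger terms are nonnegative. Their unused allowances total at least $40P$. ∎

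For the differentiable example we use the following extension theorem of Azagra and Mudarra [16].

> Let $K\subset\mathbb R^n$ be compact, and let $g:K\to\mathbb R$ and $G:K\to\mathbb R^n$ be continuous. Suppose that $g(x)\ge g(x')+\langle G(x'),x-x'\rangle$ for all $x,x'\in K$, with equality only if $G(x)=G(x')$. Then $g$ extends to a continuously differentiable convex function on $\mathbb R^n$ whose gradient equals $G$ on $K$.

*Proof of Theorem 3* For statement 1, use Rule I. Then $Nb=2^{-j}$, so $u_1$ is bounded. The total increase of $u_2$ is finite, no stage lowers $u_2$ overall, $u_3\to0$, and $u_4=1$. Hence $u^t$ converges to a vector $\bar u$ with $\bar u_3=0$ and $\bar u_1,\bar u_2,\bar u_4\ge1$.

To make the interpolation inequalities strict, put

$$\delta_q=\min\{E_q,\ \tfrac14(y_1^q-y_1^{q-1})d_1^q\}>0\quad(q\ge2),\qquad v_t'=v_t-\sum_{q>t}\delta_q .$$

Proposition 8 gives

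$$v_t'-v_r'-\langle u^r,y^t-y^r\rangle\ge\delta_{\min(t,r)+1}\qquad(t\ne r). \tag{11}$$

Let $K$ be the closure of $\{y^t\}$, a compact set. Since $y_1^t$ increases strictly to zero, the points $y^t$ are distinct and isolated in $K$. Set $g(y^t)=v_t'$ and $G(y^t)=u^t$. At the other points of $K$, set $g(x)=\langle\bar u,x\rangle$ and $G(x)=\bar u$. Both maps are continuous. The positive lower bound in (11) persists when one index tends to infinity. For two limit points, equality holds and the gradients agree. The extension theorem therefore applies, and we denote the extension by $g$ as well.

Define a program on $\mathbb R^4$ by

$$f_0(x)=g(x)+\max(x_3-1,0)^2,\qquad f_i(x)=x_i,\quad i=1,\dots,4 .$$

Slater's condition holds. Since $g(x)\ge\langle\bar u,x\rangle$ everywhere and $g(0,0,1,0)=0$, we have $f^*=0$, and $X^*$ is nonempty and bounded. Also $\nabla f_0(y^t)=u^t$, so Lemma 1 applies with $z^t=y^t$. At the kick $s$ of stage $j$,

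$$f_0(x^s)=v_s'\ge v_s+\psi_s\ge c_j4^{-j}s^{-1/2}.$$

Choose $N$ in stage $j$ so large that $\eta_s\le c_j4^{-j}$. This proves statement 1.

For statements 2 and 3, use Rule II. Let $C\subset\mathbb R^5$ be the closed convex hull of the points $z^t=(v_t,y^t)$, and let $\rho(x)$ be the distance from $x=(x_0,\dots,x_4)$ to $C$ in the maximum norm. Define

$$f_0(x)=x_0+2\rho(x),\qquad f_i(x)=x_i-\rho(x),\quad i=1,\dots,4 .$$

If $x'$ is a point of $C$ nearest to $x$, then

$$f_0(x)\ge f_0(x')+\rho(x),\qquad f(x)\le f(x'). \tag{12}$$

Proposition 8 says that $L(z^t,u^r)\ge\psi_r$, with equality for $t=r$. Since $L(\cdot,u^r)$ is affine on $C$, the inequality holds on $C$, and by (12) it holds everywhere. Lemma 1 gives $f_0(x^t)=v_t$.

Weak duality gives $f^*\ge\sup_r\psi_r=0$. By Proposition 7, $C$ contains the feasible point $(0,0,0,1,0)$, so $f^*=0$. By (12), $X^*\subset C$. It is bounded because $|x_i|\le1$ on $C$ for $i=1,\dots,4$.

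Concavity gives $D=\bar\omega(e/\alpha)\le\bar\omega(e)/\alpha$. Since $y_4^t=-e$, Proposition 7 places every $z^t$, and hence all of $C$, in the closed convex set

$$\{x:\ x_4\le0,\ \ x_0\ge-(100/\alpha)\,\bar\omega(-x_4)\}.$$

Together with (12), this proves $\omega\le(100/\alpha)\bar\omega$. At the kick of stage $j$ we have $3N\le s\le4N$ and

$$f_0(x^s)-f^*\ge c_j\sqrt N\,\bar\omega(\ln N/N). \tag{13}$$

For statement 2, take $\bar\omega(\epsilon)=\epsilon^\theta$ and $\vartheta=\theta$. The right side of (13) is at least $c_j's^{1/2-\theta}\ln^\theta s$, with $c_j'>0$ independent of $N$. Choose $N$ so large that $\eta_s\le c_j'$.

For statement 3, the quantity $\bar\omega(\epsilon)\sqrt{\ln(1/\epsilon)/\epsilon}$ is unbounded as $\epsilon\downarrow0$. The largest integer $N$ with $\ln N/N\ge\epsilon$ satisfies $N\sim\ln(1/\epsilon)/\epsilon$. Hence $\sqrt N\,\bar\omega(\ln N/N)\to\infty$ along an infinite set of integers. Use the large members of this set in Rule II with $\vartheta=\frac12$, and choose $N$ in stage $j$ so that the right side of (13) exceeds $j$. ∎

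## Concluding remarks

The constraint qualification in [2] plays different roles in its four conclusions. The dual values and the averaged primal values converge to the dual optimum without it. For the unaveraged values and the value gap, it can be weakened to the condition in Corollary 1, and no further in terms of a bound on $\omega$.

The difference comes from the identity $k\gamma_s=|u^{s-1}|-|u^s|$. Averaging makes the gaps telescope. A single gap can be large, because a multiplier that has become exponentially small can return and concentrate much of the remaining dual gain in a few steps.

Theorem 2 concerns objective values and does not assert that the unaveraged iterates become feasible. In our examples the third constraint is violated by a fixed amount at every doubling step. We have not determined whether statements 2 and 3 of Theorem 3 hold with differentiable data, or whether four constraints are needed.
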